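# Unfounded Sets, Induction and Level Rankings — A Strict Hierarchy of Proof Systems for SM(ASP)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SM(ASP) framework of Lierler and Truszczynski, a solver reasons with the completion of a logic program and handles recursion through one transition rule, *Unfounded*. We ask what this division of labor costs when backjump and learned clauses are derived by resolution. We show that resolution on a level-ranking formula of almost linear size polynomially simulates such solvers, and that the converse fails exponentially. The failure persists when *Unfounded* is strengthened to an induction rule whose hypotheses are arbitrary sets of clauses over the atoms and bodies of the program. A reachability theory of size $O(n)$ and bounded treewidth requires $2^n$ applications of *Unfounded*, and length $(3/2)^n$ with the induction rule. With level rankings it has a resolution refutation of length $O(n\log n)$. We obtain a chain of four proof systems, each exponentially stronger than the preceding one. The weakest is the one determined by the abstract CLASP and MINISAT(ID).

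## 1 Introduction

A solver for logic programs must exclude atoms that support each other only in a circle. There are two established ways to do so. Native solvers, such as CLASP and MINISAT(ID), look for unfounded sets during the search. Translation-based solvers add clauses that assign a rank to every atom and pass the result to a satisfiability (SAT) solver (Janhunen 2004; Janhunen and Niemelä 2011).

Lierler and Truszczynski (2011) gave a uniform account of native solvers for answer-set programming (ASP) and the logic PC(ID). In their formalism, SM(ASP), a theory consists of a set of clauses and a program, and a computation is a path in a transition graph. They describe several clause sets that make increasingly many inferences explicit, and they leave the remaining inferences to the transition rule *Unfounded*. They also propose to read transition graphs as proof systems.

This suggests a question. *Does leaving these inferences to the program change the length of the shortest proofs, and if so, can a better rule than Unfounded make up the difference?* There is a natural candidate for a better rule. To declare a set unfounded is to prove by induction on derivations that its atoms are false. One could allow the solver to prove other statements by the same induction.

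In this paper, we answer the question for solvers whose backjump and learned clauses are derived by resolution. We compare four proof systems:

- LOOP is determined by the abstract CLASP and MINISAT(ID), with restarts.
- BODY lets *Unfounded* use the atoms that name rule bodies.
- IND permits induction with arbitrary clausal hypotheses over atoms and bodies.
- RANK is resolution on a level-ranking formula, with no rule for recursion.

We show that each system polynomially simulates the preceding one and is exponentially stronger. The main result is the last separation. It is witnessed by the statement that, in a chain of two-way switches, the two terminals at one end are not connected. We prove that any induction establishing this statement must compute the parity of the switch settings. This rules out small clausal hypotheses, and small hypotheses of any fixed depth. A proof with ranks need not mention parity.

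The separation is noteworthy because it does not depend on a fortunate choice of decisions. On these theories, every resolution-based run of the native solvers is exponentially long. A SAT solver that is given the ranking formula, decides at random and restarts after each conflict finishes in expected polynomial time. As in the work of Lierler and Truszczynski, all statements concern abstract algorithms. We do not model the preprocessors of particular implementations.

## 2 Preliminaries

We review SM(ASP) and its transition graph, following Lierler and Truszczynski (2011), and fix our conventions for resolution.

**Logic Programs.** A *program* is a finite set of rules $a\leftarrow B$. The head $a$ is an atom, and the body $B$ is a set of expressions $b$, $\mathit{not}\ b$ and $\mathit{not}\ \mathit{not}\ b$, where $b$ is an atom. We write $B^{pos}$ for the set of atoms that occur in $B$ without negation. We write $s(B)$ for the set of literals obtained by reading $\mathit{not}\ b$ as $\neg b$ and the other two forms as $b$. A body is true when all these literals are. The dual of a literal $l$ is $\overline l$, and the bar is applied to sets elementwise.

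The set of atoms of a program $\Pi$ is $At(\Pi)$, and $\Pi^{cl}$ is the set of its rules read as clauses. For a set $X$ of atoms, the reduct $\Pi^X$ contains $a\leftarrow B^{pos}$ for each rule $a\leftarrow B$ such that $B\setminus B^{pos}$ is true in $X$. The set $X$ is an *answer set* if it is the least model of $\Pi^X$.

For $U\subseteq At(\Pi)$, the set of *external bodies* of $U$ is
$$Ext(U)=\{B \mid a\leftarrow B\in\Pi,\ a\in U,\ B^{pos}\cap U=\emptyset\}.$$
The set $U$ is *unfounded* on a consistent set $M$ of literals if $M\cap\overline{s(B)}\neq\emptyset$ for every $B\in Ext(U)$.

**SM(ASP).** A *theory* is a pair $[F,\Pi]$, where $F$ is a set of nonempty clauses and $\Pi$ is a program. Constraints are written as clauses of $F$. The *size* of a theory is its number of atom occurrences. The program $\Pi^o$ extends $\Pi$ by the rule $a\leftarrow \mathit{not}\ \mathit{not}\ a$ for each atom $a$ of the theory that heads no rule. A *model* of $[F,\Pi]$ is an assignment that satisfies $F$ and whose true atoms form an answer set of $\Pi^o$.

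We call a theory or a program *opened* if each of its atoms heads a rule. Every theory $[F,\Pi]$ has the same models as the opened theory $[F,\Pi^o]$. Programs under the answer-set semantics and total PC(ID) theories are both captured by such theories.

**Completion.** We take a new atom $f_B$ for each body $B$ of $\Pi$. The formula $ED(\Pi)$ consists of the following clauses:

1. $\neg f_B\vee l$ for each $l\in s(B)$, and $f_B\vee\bigvee\overline{s(B)}$, for every body $B$;
2. $\neg f_B\vee a$, for every rule $a\leftarrow B$;
3. $\neg a\vee\bigvee\{f_B\mid a\leftarrow B\in\Pi\}$, for every atom $a$.

This is the formula *ED-Comp*$(\Pi)$ of Lierler and Truszczynski, except that we name every body. Each clause of *ED-Comp*$(\Pi)$, of the clausified completion and of $\Pi^{cl}$ follows from $ED(\Pi)$ in linearly many resolution steps. Thus our lower bounds for native solvers, and our simulations of them, also apply to these formulas.

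**The Transition Graph.** A state of the graph $\mathrm{SML(ASP)}_{F,\Pi}$ is either *FailState* or a pair $M\|\Gamma$. Here $M$ is a sequence of distinct literals, some marked by $\Delta$ as decisions, and $\Gamma$ is a set of clauses. The edges are as follows, where "entailed" means true in all models of $[F,\Pi]$.

| Rule | Edge | Condition |
|---|---|---|
| *Unit Propagate* | $M\Vert\Gamma\Rightarrow M\,l\Vert\Gamma$ | $C\vee l\in F\cup\Pi^{cl}\cup\Gamma$ and $\overline C\subseteq M$ |
| *Unfounded* | $M\Vert\Gamma\Rightarrow M\,\neg a\Vert\Gamma$ | $a$ is in a set unfounded on $M$ with respect to $\Pi^o$ |
| *Decide* | $M\Vert\Gamma\Rightarrow M\,l^\Delta\Vert\Gamma$ | neither $l$ nor $\overline l$ is in $M$ |
| *Backjump* | $P\,l^\Delta Q\Vert\Gamma\Rightarrow P\,l'\Vert\Gamma$ | $P\,l^\Delta Q$ is inconsistent and $l'\vee\overline P$ is entailed |
| *Learn* | $M\Vert\Gamma\Rightarrow M\Vert C,\Gamma$ | $C$ is entailed |
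| *Fail* | $M\Vert\Gamma\Rightarrow$ *FailState* | $M$ is inconsistent and has no decisions |

We also allow the rules *Restart*, which empties $M$, and *Forget*, which removes a clause from $\Gamma$. The original rule *Learn* is confined to the atoms of $F$. This makes no difference once $F$ contains the completion.

**Resolution.** We treat clauses as sets of literals. A *derivation* from a set $G$ of clauses is a sequence of clauses over the atoms under consideration. Each of them must belong to $G$, be a tautology, contain an earlier clause, or contain a resolvent of two earlier clauses. The *length* of a derivation is its number of clauses, and its *width* is the size of its largest clause. A *refutation* is a derivation of the empty clause.

## 3 Transition Graphs and Resolution

The rules *Backjump* and *Learn* have to be restricted before path length can measure anything. Otherwise, a theory without models is refuted at once by learning $a$ and $\neg a$. We require their clauses to be obtained by resolution, as they are in conflict analysis.

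**Definition 1.** A *loop clause* of a program $\Pi$ is a clause
$$\neg a\vee\bigvee\{l_B\mid B\in Ext(U)\},$$
where $a\in U\subseteq At(\Pi)$ and $l_B\in s(B)$ for each $B\in Ext(U)$.

These are the clauses that Lierler and Truszczynski use as reasons for *Unfounded*. For instance, consider the rules
$$a\leftarrow b\qquad b\leftarrow a\qquad a\leftarrow \mathit{not}\ y,\ \mathit{not}\ z. \tag{1}$$
The atom $a$ and the set $\{a,b\}$ give the loop clauses $\neg a\vee\neg y$ and $\neg a\vee\neg z$.

**Definition 2.** A *resolution path* for $[F,\Pi]$ is a path from $\emptyset\|\emptyset$ to *FailState* in $\mathrm{SML(ASP)}_{F,\Pi}$, annotated as follows.

- (i) Each *Unfounded* edge from $M$ to $M\,\neg a$ carries a loop clause $\neg a\vee C$ of $\Pi^o$ with $\overline C\subseteq M$.
- (ii) Each *Backjump* or *Learn* edge carries a derivation of the clause in its condition, from $F\cup\Pi^{cl}$ and the clauses in earlier annotations.

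Its *length* is the number of edges plus the number of clauses in the annotations.

The definition allows any priorities on the rules, so it covers the abstract CMODELS as well as the abstract CLASP and MINISAT(ID).

For upper bounds, we use the *restarting strategy*. In a consistent state it follows the priorities of the abstract CLASP,
$$\textit{Unit Propagate}\gg\textit{Unfounded}\gg\textit{Decide}.$$
In an inconsistent state it applies *Fail* if possible. Otherwise it backjumps by reversing the last decision, learns the disjunction of the duals of all decisions of the inconsistent state, and restarts.

Let $Cl(F,\Pi)$ consist of $F\cup\Pi^{cl}$ and all loop clauses of $\Pi^o$. The next proposition adapts known results on SAT solvers (Pipatsrisawat and Darwiche 2011; Atserias et al. 2011) to this graph.

**Proposition 1.** *Let $[F,\Pi]$ be a theory with $m$ atoms.*

- *(a) A resolution path of length $S$ with $u$ Unfounded edges yields a refutation of $Cl(F,\Pi)$ of length $O(S)$ that uses at most $u$ loop clauses as premises.*
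- *(b) If $Cl(F,\Pi)$ has a refutation of length $S$ and width $k$, then the restarting strategy, with suitable decisions, produces a resolution path of length $O(mkS)$. With uniformly random decisions, the expected length is $O(mkS(2m)^k)$.*

## 4 Four Proof Systems

Throughout this section, $[F,\Pi]$ is an opened theory of size $N$.

**Loop Clauses.** A LOOP *proof* for $[F,\Pi]$ is a refutation of $F\cup ED(\Pi)$ together with the loop clauses of $\Pi$.

By Proposition 1, LOOP proofs correspond, up to a polynomial, to resolution paths for $[F\cup ED(\Pi),\Pi]$. That graph opens the atoms $f_B$, but the additional loop clauses are tautologies or contain loop clauses of $\Pi$. Thus LOOP is the proof system of the abstract CLASP and MINISAT(ID) with restarts.

**Bodies.** For $a\in U\subseteq At(\Pi)$, the *body loop clause* is
$$\lambda(a,U)=\neg a\vee\bigvee\{f_B\mid B\in Ext(U)\}.$$
A BODY *proof* is a refutation of $F\cup ED(\Pi)$ together with the body loop clauses of $\Pi$. For instance, the rules (1) give $\lambda(a,\{a,b\})=\neg a\vee f_{\{\mathit{not}\,y,\ \mathit{not}\,z\}}$.

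These clauses express the loop nogoods in the pseudocode description of CLASP (Gebser et al. 2012). They also arise from a transition graph. Let $\Pi^d$ contain the rules $a\leftarrow f_B$ and $f_B\leftarrow B$ for each rule $a\leftarrow B$ of $\Pi$.

**Proposition 2.** *Every body loop clause of $\Pi$ is a loop clause of $\Pi^d$. Every loop clause of $\Pi$ or of $\Pi^d$ has a derivation of length $O(N)$ from $ED(\Pi)$ and at most one body loop clause of $\Pi$.*

Hence BODY proofs correspond to resolution paths for $[F\cup ED(\Pi),\Pi^d]$.

**Induction.** A *hypothesis* $H$ assigns to each $a\in At(\Pi)$ a formula $H_a$ over the atoms of $ED(\Pi)$. Its *induction formula* $I(H)$ is
$$\bigwedge_{a\leftarrow B\in\Pi}\Big(f_B\wedge\bigwedge_{b\in B^{pos}}H_b\rightarrow H_a\Big)\ \rightarrow\ \bigwedge_{a\in At(\Pi)}(a\rightarrow H_a).$$
This is fixpoint induction (Park 1969) for the least model of the reduct. It is therefore true in every answer set, with $f_B$ read as $B$. A hypothesis is *clausal* if each $H_a$ is a set of clauses.

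**Definition 3.** An IND *proof* is a refutation of $F\cup ED(\Pi)$ that may also use the following *induction step*.

- (i) Choose a clausal hypothesis $H$.
- (ii) For each rule $a\leftarrow B$ and each $C\in H_a$, give a derivation of $\neg f_B\vee C$. Its premises may come from $F\cup ED(\Pi)$, the earlier clauses of the proof, and the sets $H_b$ with $b\in B^{pos}$.
- (iii) Append to the proof all clauses $\neg a\vee C$ with $a\in At(\Pi)$ and $C\in H_a$.

The side derivations in (ii) contain no induction steps. Their clauses count toward the length of the proof but cannot be used later.

For instance, let $H_a$ consist of the single clause $\bigvee\{f_B\mid B\in Ext(U)\}$ for $a\in U$, and let $H_a$ be empty otherwise. Each clause required in (ii) is then a tautology or contains a premise. The step yields $\lambda(a,U)$ for all $a\in U$.

**Level Rankings.** We use a plain form of the binary encoding of level rankings (Janhunen 2004; Niemelä 2008; Janhunen and Niemelä 2011). Let $w=\max(1,\lceil\log_2|At(\Pi)|\rceil)$. We introduce three kinds of new atoms:

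- bits $a^{(1)},\dots,a^{(w)}$ for each atom $a$, which encode its *rank*, least significant bit first;
- an atom $j_R$ for each rule $R$;
- atoms $c^1_{b,a},\dots,c^w_{b,a}$ whenever $b\in B^{pos}$ for some rule $a\leftarrow B$.

The formula $Rank(\Pi)$ consists of $ED(\Pi)$ and the following clauses:

- (R1) $\neg a\vee\bigvee\{j_R\mid R\text{ has the head }a\}$, for every atom $a$;
- (R2) $\neg j_R\vee f_B$, and $\neg j_R\vee c^w_{b,a}$ for each $b\in B^{pos}$, for every rule $R=a\leftarrow B$;
- (R3) for every atom $c^i_{b,a}$, with $c^0_{b,a}$ read as false,
$$\neg c^i_{b,a}\vee\neg b^{(i)}\vee a^{(i)},\qquad \neg c^i_{b,a}\vee\neg b^{(i)}\vee c^{i-1}_{b,a},\qquad \neg c^i_{b,a}\vee a^{(i)}\vee c^{i-1}_{b,a}.$$

The formula says that each true atom has a rule with a true body whose positive atoms have smaller ranks. Its size is $O(N\log N)$. The following property is standard.

**Proposition 3.** *The restrictions to $At(\Pi)$ of the models of $Rank(\Pi)$ are exactly the answer sets of $\Pi$.*

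In particular, $Rank(\Pi)$ is $\Pi$-safe in the sense of Lierler and Truszczynski, and so continues the list of clause sets in their Remark 1.

A RANK *proof* is a refutation of $F\cup Rank(\Pi)$. Such proofs correspond to resolution paths for $[F\cup Rank(\Pi),\emptyset]$. In that graph *Unfounded* never applies, and the paths are the runs of a SAT solver.

**Proposition 4.** *For every opened theory of size $N$,*

- *(a) a LOOP proof of length $S$ yields a BODY proof of length $O(NS)$;*
- *(b) a BODY proof of length $S$ yields an IND proof of length $O(NS)$;*
- *(c) an IND proof of length $S$ yields a RANK proof of length $O(N^4S)$.*

Thus access to the program, even through induction, shortens proofs by at most a polynomial compared with the ranking formula. We now show that none of these simulations can be reversed.

## 5 Separating Loop Clauses, Bodies and Induction

The rule *Unfounded* treats a body as false only when one of its literals is false. It is not enough that $\neg f_B$ belongs to the state. To see that this matters, let $K_n$ consist of the rules
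$$a_i\leftarrow a_{i+1}\qquad a_i\leftarrow \mathit{not}\ y_i,\ \mathit{not}\ z_i\qquad y_i\leftarrow \mathit{not}\ \mathit{not}\ y_i\qquad z_i\leftarrow \mathit{not}\ \mathit{not}\ z_i$$
for $1\le i\le n$, where $a_{n+1}=a_1$. Let $G_n=\{a_1\}\cup\{y_i\vee z_i\mid 1\le i\le n\}$.

**Proposition 5.** *The theory $[G_n,K_n]$ has a BODY proof of length $O(n)$. Every LOOP proof for it uses at least $2^n$ loop clauses.*

Consequently, when learning is by resolution, the abstract CLASP is exponentially weaker than the calculus of nogoods behind CLASP. By Proposition 2, replacing $\Pi$ with $\Pi^d$ in the graph removes the discrepancy.

The next separation applies to every program that needs many loop formulas. For an opened program $\Pi$, let $\beta(\Pi)$ be the least size of a set $\Lambda$ of body loop clauses such that every model of $ED(\Pi)\cup\Lambda$ restricts to an answer set of $\Pi$.

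Let $\Pi'$ be obtained from $\Pi$ by replacing each atom $a$ with a new atom $a'$ in the heads and the positive parts of bodies. Let $\Pi^*$ consist of $\Pi\cup\Pi'$ and the rules $d_a\leftarrow \mathit{not}\ \mathit{not}\ d_a$, with a new atom $d_a$ for each $a\in At(\Pi)$. Finally, let
$$F^*=\Big\{\bigvee_{a\in At(\Pi)} d_a\Big\}\cup\{\neg d_a\vee a,\ \ \neg d_a\vee\neg a'\mid a\in At(\Pi)\}.$$
The theory $[F^*,\Pi^*]$ asserts that the program derives an atom that its copy does not derive.

**Proposition 6.** *For every nonempty opened program $\Pi$ of size $N$, the theory $[F^*,\Pi^*]$ has an IND proof of length $O(N)$. The least number of body loop clauses used in a BODY proof for it is exactly $\beta(\Pi)$.*

On this task, generating loop formulas on demand saves none of them. The next section gives programs of size $O(n)$ with $\beta\ge 2^n$.

## 6 A Theory That Is Hard for Induction

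For $n\geq1$, the program $L_n$ has the atoms $x_1,\dots,x_n$ and $r_{i,q}$, where $0\le i\le n$ and $q\in\{0,1\}$. It consists of the fact $r_{0,0}$, the rules $x_i\leftarrow \mathit{not}\ \mathit{not}\ x_i$, and the following rules for $1\le i\le n$ and $q\in\{0,1\}$:
$$
\begin{array}{ll}
r_{i,q}\leftarrow r_{i-1,q},\ \mathit{not}\ x_i\qquad & r_{i-1,q}\leftarrow r_{i,q},\ \mathit{not}\ x_i\\
r_{i,q}\leftarrow r_{i-1,1-q},\ x_i & r_{i-1,q}\leftarrow r_{i,1-q},\ x_i .
\end{array}\tag{2}
$$

The program describes two wires that pass through $n$ switches. The wires cross at switch $i$ when $x_i$ is true. The atom $r_{i,q}$ says that position $q$ of column $i$ is connected to the terminal $(0,0)$. For instance, the answer set of $L_2$ in which $x_1$ is true and $x_2$ is false is $\{x_1,r_{0,0},r_{1,1},r_{2,1}\}$.

The two wires never meet, so the theory
$$T_n=[\{r_{0,1}\},L_n]$$
has no models. Its size is $O(n)$. It is the opened form of a total PC(ID) theory, since negation is applied only to the open atoms $x_i$.

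Below, the depth of a formula is measured with conjunctions and disjunctions of unbounded arity.

**Proposition 7.** *Let $E_n=\{r_{0,1}\}\cup ED(L_n)$.*

- *(a) If $\Lambda$ is a set of body loop clauses of $L_n$ and $E_n\cup\Lambda$ is unsatisfiable, then $|\Lambda|\ge2^n$. In particular, $\beta(L_n)\ge 2^n$.*
- *(b) Every IND proof for $T_n$ has length at least $(3/2)^n$.*
- *(c) For every $d$ there is $\varepsilon>0$ such that the following holds for all large $n$. If the hypotheses $H^1,\dots,H^t$ consist of formulas of depth at most $d$, and $E_n\cup\{I(H^1),\dots,I(H^t)\}$ is unsatisfiable, then the hypotheses have total size at least $2^{n^\varepsilon}$.*

**Remark 1.** Parts (a) and (c) make no assumption about propositional reasoning. Part (a) remains valid if resolution is replaced by extended resolution. Part (c) covers nested inductions, and hypotheses that use new atoms abbreviating formulas of bounded depth and polynomial size. Some restriction on hypotheses is necessary. A single induction formula suffices if $H_{r_{i,q}}$ may say that $x_1\oplus\dots\oplus x_i=q$.

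We turn to upper bounds. The *graph of a theory* has the atoms as its vertices. It has a clique on the atoms of each clause, and, for each atom $a$, a clique on all atoms of the rules with the head $a$. The *treewidth* of the theory is that of its graph. For instance, $T_n$ has treewidth at most 7: take as bags any three consecutive columns with the two switches between them.

**Proposition 8.**

- *(a) The theory $T_n$ has a RANK proof of length $O(n\log n)$ and width $O(1)$.*
- *(b) For each fixed $k$, every opened theory of treewidth at most $k$ that has no models has a RANK proof of polynomial length.*

Propositions 4–8 give the hierarchy.

**Corollary 1.** *In the sequence LOOP, BODY, IND, RANK, each system polynomially simulates its predecessor. For each consecutive pair, there are theories of size $O(n)$ with proofs of length $O(n\log n)$ in the later system and only proofs of length at least $(3/2)^n$ in the earlier one.*

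The exponents are optimal up to a constant factor, since exhaustive search gives LOOP proofs of length $2^{O(N)}$. With Propositions 1 and 2, we also obtain a statement about solvers.

**Corollary 2.**

- *(a) Let $[F,\Pi]$ be an opened theory of size $N$. If $[F\cup ED(\Pi),\Pi]$ or $[F\cup ED(\Pi),\Pi^d]$ has a resolution path of length $S$, then $[F\cup Rank(\Pi),\emptyset]$ has one of length polynomial in $S$ and $N$ that follows the restarting strategy.*
- *(b) Every resolution path for $[E_n,L_n]$ or $[E_n,L_n^d]$ contains at least $2^n$ Unfounded edges. On $[\{r_{0,1}\}\cup Rank(L_n),\emptyset]$, the restarting strategy with uniformly random decisions reaches FailState after an expected polynomial number of edges.*

## 7 Related Work and Discussion

Gebser and Schaub (2006) compared answer-set solvers by means of tableaux, and obtained exponential separations by restricting the objects on which a solver may branch. Anger et al. (2006) showed that naming bodies can shrink the search space exponentially. Järvisalo and Oikarinen (2008) related tableaux for tight programs to tree-like resolution. These separations concern search without learning. In Proposition 5, both systems may branch on body atoms and learn clauses about them. They differ only in the reasons for *Unfounded*. Chew et al. (2024) study a much stronger system, designed for certifying the answers of solvers.

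Loop formulas are due to Lin and Zhao (2004). Lifschitz and Razborov (2006) showed that, unless $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$, some programs have no equivalent propositional formulas of polynomial size. That result is about representing a program. It leaves room for a solver to refute a theory after generating only a few loop formulas. Proposition 6 converts the number of loop clauses needed for a representation into the number needed for a refutation. The use of a renamed copy to recompute a least model is familiar from equivalence testing (Janhunen and Oikarinen 2007).

The closest precedents for our counting arguments come from satisfiability modulo theories. There, "diamond" formulas are known to require exponentially many theory lemmas. Hadarean et al. (2015) turned the argument into a general criterion, and noted that bit-level encodings fall outside it. Propositions 5 and 7(a) follow the same pattern: they exhibit many assignments, no two of which are excluded by the same lemma. Robere et al. (2018) characterized such solvers by resolution with theory lemmas, in analogy with Proposition 1.

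Counting alone does not give Proposition 7(b) or (c), because one induction formula can exclude all the assignments at once. Instead, we extract a representation of parity from the hypotheses, and apply the lower bounds of Goldmann (1997) and Håstad (1986). We know of no earlier lower bound of this kind for induction over propositional programs.

Hou et al. (2012) gave a sequent calculus for PC(ID), and Van den Eede (2026) gave infinitary and cyclic calculi for its first-order version. Reasoning with ranks is a finite form of infinite descent. The gap between IND and RANK therefore resembles the first-order theorem of Berardi and Tatsuta (2019) that cyclic proofs can be stronger than explicit induction. Their result concerns provability, whereas all four of our systems are complete.

Bliem et al. (2017) found experimentally that treewidth strongly influences the performance of answer-set solvers. Corollary 2 shows that small treewidth alone gives no polynomial guarantee for the native algorithms modeled here. Hecher (2020) studied how translations based on orderings affect treewidth. Proposition 8(b) uses an estimate of that type.

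## 8 Conclusions

We compared two ways of handling recursion in SM(ASP): through a transition rule that refers to the program, and through clauses that describe ranks. For resolution-based solvers with restarts, ranks never lengthen the shortest refutation by more than a polynomial, and sometimes shorten it exponentially. Giving *Unfounded* access to body atoms yields one exponential improvement, and replacing it by clausal induction yields another. An exponential gap remains after both, already for reachability on theories of bounded treewidth. Our simulation concerns the existence of short runs, and its polynomial overhead may matter in practice. The lower bounds hold for every decision heuristic and every policy for restarting and forgetting.

## Appendix: Proofs

### A.1 Proof of Proposition 1

We begin with the usual conflict analysis.

**Lemma 1.** *Suppose an annotated path from $\emptyset\|\emptyset$ ends in an inconsistent state $M\|\Gamma$. Then the disjunction of the duals of the decisions of $M$ has a derivation of length $O(|M|)$ from $F\cup\Pi^{cl}$ and the clauses in the annotations.*

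*Proof.* Every non-decision literal $l$ of $M$ has a *reason*: an available clause consisting of $l$ and duals of literals that precede $l$. It is supplied by the edge that placed $l$ in $M$.

Let $P$ be the longest consistent prefix of $M$. The literal following $P$ is not a decision, and $P$ falsifies its reason. Start with this reason and traverse $P$ from right to left. Whenever the current clause contains the dual of a non-decision literal, resolve it with the reason of that literal. The final clause contains only duals of decisions, and one weakening completes the derivation. ∎

**Proof of Proposition 1.** (a) Concatenate the annotations and apply Lemma 1 to the state that precedes *FailState*. This state has no decisions and at most $S$ literals.

(b) A *round* is the part of a run from $\emptyset\|\Gamma$ to the next restart or to *FailState*. A consistent set of literals is *closed*, for the current $\Gamma$, if neither *Unit Propagate* nor *Unfounded* adds a literal to it. We use three observations.

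1. Learning can only shrink the family of closed sets.
2. If $M$ is contained in a closed set $Z$, then each literal that the two rules add to $M$ belongs to $Z$. Indeed, their conditions are preserved in consistent supersets.
3. No closed set falsifies a clause of $Cl(F,\Pi)$.

Since $Cl(F,\Pi)$ is unsatisfiable, no closed set assigns all atoms. Hence every round reaches an inconsistent state. By Lemma 1, a round with its annotations has length $O(m)$.

Call a clause $C$ *absorbed at* $l\in C$ if every closed set that falsifies $C\setminus\{l\}$ contains $l$. By observation 1, this property persists once it holds. At the start of a round, let $C$ be the first clause of the refutation that is empty or is not absorbed at one of its literals.

We claim that no closed set falsifies $C$. This is clear for tautologies and for clauses of $Cl(F,\Pi)$. The earlier clauses are nonempty and absorbed at all their literals, so no closed set falsifies one of them or a clause containing one. Finally, a closed set that falsified a resolvent of two earlier clauses on an atom $p$ would contain both $p$ and $\neg p$.

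If $C$ is empty, there are no closed sets. The round then makes no decisions and ends in *FailState*.

Otherwise, choose $l\in C$ and a closed set $Z$ that falsifies $C\setminus\{l\}$ and does not contain $l$. Whenever a decision is due, choose the dual of an unassigned literal of $C\setminus\{l\}$, as long as one exists. By observation 2, the run stays inside $Z$. It reaches a closed set $M\subseteq Z$ that falsifies $C\setminus\{l\}$. We have $l\notin M$, and $\overline l\notin M$ by the claim. Decide $\overline l$. By the claim again, propagation now reaches an inconsistent state. The learned clause $D$ satisfies $l\in D\subseteq C$, so $C$ becomes absorbed at $l$.

At most $kS$ such rounds occur before the last one, which gives the first bound. Each uses at most $k$ prescribed decisions. A random round makes these decisions with probability at least $(2m)^{-k}$, whatever happened earlier. This gives the second bound. ∎

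### A.2 Proofs of Results from Section 4

**Proof of Proposition 2.** Given $U\subseteq At(\Pi)$, let $V=U\cup\{f_B\mid B^{pos}\cap U\ne\emptyset\}$. The external bodies of $V$ in $\Pi^d$ are the sets $\{f_B\}$ with $B\in Ext(U)$. Thus $\lambda(a,U)$ is a loop clause of $\Pi^d$.

A loop clause of $\Pi$ is obtained from $\lambda(a,U)$ by resolving with the clauses $\neg f_B\vee l_B$.

Now let $\neg e\vee C$ be a loop clause of $\Pi^d$ for a set $V$ and an atom $e\in V$, where $C$ consists of the literals chosen from the external bodies. Put $U=V\cap At(\Pi)$, and consider a body $B$ external to $U$ in $\Pi$. If $f_B\notin V$, then $f_B\in C$. If $f_B\in V$, then $B$ is external to $V$ in $\Pi^d$, so $C$ contains some $l_B\in s(B)$. Hence, for each $a\in U$, we can derive $\neg a\vee C$ from $\lambda(a,U)$ and the clauses $\neg f_B\vee l_B$. This settles the case $e\in U$.

Suppose $e=f_B$. If some $b\in B^{pos}$ lies in $U$, resolve $\neg f_B\vee b$ with $\neg b\vee C$. Otherwise $B$ is external to $V$, and $\neg e\vee C$ contains a clause $\neg f_B\vee l_B$ of $ED(\Pi)$. ∎

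**Proof of Proposition 3.** By induction on $i$, the clauses (R3) allow $c^i_{b,a}$ to be true only if the $i$ lowest bits of $b$ encode a smaller number than those of $a$. They are satisfied when every $c^i_{b,a}$ is given the truth value of this comparison.

Let $X$ be the set of atoms of $\Pi$ that are true in a model of $Rank(\Pi)$. Since $X$ satisfies $\Pi^{cl}$, it contains the least model of $\Pi^X$. The reverse inclusion follows from (R1) and (R2) by induction on rank.

Conversely, let $X$ be an answer set. Give each atom of $X$ as its rank the stage, counted from 0, at which it is derived from $\Pi^X$. Give the other atoms rank 0. Make $j_R$ true for one rule that derives each atom of $X$ at its stage, and false for all other rules. Give the body and comparison atoms their intended values. This satisfies $Rank(\Pi)$. ∎

The following form of the completeness of resolution will be used several times.

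**Lemma 2.** *Suppose a set $G$ of clauses entails a clause $C$, and exactly $m$ atoms of $G$ do not occur in $C$. Then $C$ has a derivation from $G$ of length at most $3\cdot2^m$ and width at most $|C|+m$.*

*Proof.* We may assume that $C$ is not a tautology. Extend $C$ in all $2^m$ ways by one literal for each of the $m$ atoms. The assignment that falsifies an extension also falsifies a clause of $G$, so the extension contains that clause. Resolve the extensions along a complete binary tree. ∎

**Proof of Proposition 4.** Part (a) follows from Proposition 2. Part (b) follows from the example after Definition 3, where the induction step has length $O(N)$.

(c) It suffices to derive the conclusions of one induction step from $F\cup Rank(\Pi)$ and the earlier clauses of the proof. Let $H$ be its hypothesis, and let $h$ be the number of clauses in its conclusions and side derivations.

For $0\le t<2^w$, let $[a\ne t]$ be the clause over the bits of $a$ that is false exactly when $a$ has rank $t$. By induction on $t$, we derive all clauses
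$$\neg a\vee[a\ne t]\vee C\qquad(a\in At(\Pi),\ C\in H_a).\tag{3}$$

Fix $t$ and a rule $R=a\leftarrow B$, and let $D$ be the clause $\neg j_R\vee[a\ne t]$. We first derive $D\vee C'$ for each $b\in B^{pos}$ and each $C'\in H_b$. Consider the following premises:

- $\neg j_R\vee f_B$, $\ \neg f_B\vee b$ and $\neg j_R\vee c^w_{b,a}$;
- the clauses (R3) for the pair $b,a$;
- the clauses $\neg b\vee[b\ne t']\vee C'$ for $t'<t$, which are already derived.

If these premises are true and $D$ is false, then $b$ is true and has a rank $t'<t$, so $C'$ is true. Thus the premises entail $D\vee C'$. Their atoms outside $D\vee C'$ are among $f_B$, $b$, the $w$ bits of $b$ and the $w$ comparison atoms. By Lemma 2, the derivation has length $O(4^w)=O(N^2)$.

Now let $C\in H_a$, and add $D$ to every clause in the side derivation of $\neg f_B\vee C$. Each premise $C'$ from a set $H_b$ becomes the clause $D\vee C'$ just derived. The other premises are obtained by weakening, and all inferences remain valid. We obtain $D\vee\neg f_B\vee C$. Resolving with $\neg j_R\vee f_B$ gives
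$$\neg j_R\vee[a\ne t]\vee C.$$
We do this for all rules with the head $a$ and resolve the results with (R1). This yields (3).

Once (3) is derived for all $t$, we resolve away the bits of $a$ and obtain $\neg a\vee C$.

There are $O(N)$ values of $t$, at most $N$ pairs $(R,b)$, and at most $h$ clauses in each $H_b$. The applications of Lemma 2 therefore contribute $O(N^4h)$ clauses, which also bounds the remaining work. Summing over the induction steps gives $O(N^4S)$. ∎

### A.3 Proofs of Results from Section 5

Let $\alpha$ be a model of $ED(\Pi)$. A *witness* for $\alpha$ is a nonempty set $W\subseteq At(\Pi)$ such that $\alpha$ makes all atoms of $W$ true and all bodies in $Ext(W)$ false. Note that a witness contains no atom $a$ with a rule $a\leftarrow \mathit{not}\ \mathit{not}\ a$.

**Lemma 3.** *Let $\alpha$ be a model of $ED(\Pi)$.*

- *(a) If $\alpha$ falsifies $\lambda(a,U)$, then the true atoms of $U$ form a witness for $\alpha$ that contains $a$.*
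- *(b) If $\alpha$ falsifies $I(H)$, then $\{a\mid\alpha\models a\wedge\neg H_a\}$ is a witness for $\alpha$.*

*Proof.* Let $W$ be the set in question. In (a) it contains $a$. In (b) it is nonempty because the consequent of $I(H)$ is false. Consider a rule with its head in $W$ and a true body $B$. All atoms of $B^{pos}$ are true, and we must show that one of them is in $W$.

In (a), $f_B$ is true, so $B\notin Ext(U)$. Hence $B^{pos}$ meets $U$, and therefore $W$. In (b), the antecedent of $I(H)$ is true and the hypothesis of the head is false. Hence $H_b$ is false for some $b\in B^{pos}$, and $b\in W$. ∎

**Proof of Proposition 5.** Let $B_i=\{\mathit{not}\ y_i,\mathit{not}\ z_i\}$. Each clause $\neg f_{B_i}$ follows from $y_i\vee z_i$ and $ED(K_n)$ in two resolution steps. These clauses, the clause $a_1$, and
$$\lambda(a_1,\{a_1,\dots,a_n\})=\neg a_1\vee f_{B_1}\vee\dots\vee f_{B_n}$$
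give a BODY proof of length $O(n)$.

For the lower bound, consider the $2^n$ assignments that make all $a_i$ true, make exactly one of $y_i,z_i$ true for each $i$, and give each $f_B$ the value of $B$. They satisfy $G_n\cup ED(K_n)$. Each must therefore falsify a loop clause of any LOOP proof.

Suppose one of them falsifies a loop clause for an atom $a$ and a set $U$. The atom $a$ is not $y_i$ or $z_i$, since the clause would then be a tautology. So $U$ contains some $a_i$. Whenever $a_i\in U$, we also have $a_{i+1}\in U$, since otherwise the clause contains the true literal $a_{i+1}$. Thus every $B_i$ is external to $U$, and the clause contains $\neg y_i$ or $\neg z_i$ for every $i$. At most one of the $2^n$ assignments falsifies such a clause. ∎

**Proof of Proposition 6.** Let $H_a=\{a'\}$ for $a\in At(\Pi)$, and let the hypothesis be empty for the other atoms. Consider a rule $a\leftarrow B$ of $\Pi$ and its copy $a'\leftarrow B'$. Start from $f_{B'}\vee\bigvee\overline{s(B')}$. Resolve away the literals $\neg b'$ using the sets $H_b$, and the other literals of $\overline{s(B')}$ using the clauses $\neg f_B\vee l$. Then resolve with $\neg f_{B'}\vee a'$. This derives $\neg f_B\vee a'$ in $O(|B|+1)$ steps. The induction step yields all clauses $\neg a\vee a'$, which refute $F^*$ in $O(N)$ further steps.

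Next, let $\Lambda$ be as in the definition of $\beta(\Pi)$. Its members are also body loop clauses of $\Pi^*$. In a model of $ED(\Pi^*)\cup\Lambda$, the true atoms of $\Pi$ form an answer set $X$. The set $\{a\mid a'\text{ is true}\}$ is a model of $\Pi^X$, and so contains $X$. Hence $F^*$ is false. By the completeness of resolution, $\beta(\Pi)$ body loop clauses suffice.

Conversely, take any BODY proof for $[F^*,\Pi^*]$. For each of its body loop clauses $\lambda(e,U)$ with $e\in At(\Pi)$, put the body loop clause $\lambda(e,U\cap At(\Pi))$ of $\Pi$ into a set $\Lambda$. The latter clause is contained in the former, because the bodies of $\Pi$ mention only atoms of $\Pi$.

Let $\alpha$ be a model of $ED(\Pi)$ whose restriction $X$ is not an answer set. We show that $\alpha$ falsifies a member of $\Lambda$. The least model $Y$ of $\Pi^X$ is a proper subset of $X$. Extend $\alpha$ by making $a'$ true exactly for $a\in Y$, making $d_a$ true exactly for $a\in X\setminus Y$, and evaluating the new bodies. The extension satisfies $F^*\cup ED(\Pi^*)$, so it falsifies a clause $\lambda(e,U)$ of the proof.

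By Lemma 3, the true atoms of $U$ form a witness containing $e$. This witness contains no $d_a$. It contains no primed atom either. Otherwise, choose $a'$ in it with $a$ derived from $\Pi^X$ as early as possible. The copy of the rule that derives $a$ would have a true external body. Hence $e\in At(\Pi)$, and $\alpha$ falsifies $\lambda(e,U\cap At(\Pi))$. It follows that $|\Lambda|\ge\beta(\Pi)$. ∎

### A.4 Proofs of Results from Section 6

For $v\in\{0,1\}^n$, let $\alpha_v$ give $x_i$ the value $v_i$, make every $r_{i,q}$ true, and give each $f_B$ the value of $B$. As a function of $v$, the value of each atom of $ED(L_n)$ is a constant, some $v_i$, or some $1-v_i$.

Put $p_0=0$ and $p_i=v_1\oplus\dots\oplus v_i$, and let
$$W_v=\{r_{i,1-p_i}\mid 0\le i\le n\}.$$
The set $W_v$ determines $v$.

**Lemma 4.** *The assignment $\alpha_v$ satisfies $E_n$, and $W_v$ is its only witness.*

*Proof.* The rules (2) with true bodies link, in both directions, the consecutive atoms of the two disjoint sequences $(r_{i,p_i})_i$ and $(r_{i,1-p_i})_i$. So every $r_{i,q}$ has a rule with a true body. The remaining clauses of $E_n$ hold by the definition of $\alpha_v$.

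A witness contains no $x_i$, and does not contain the fact $r_{0,0}$. If it contains an atom of one of the sequences, it also contains the neighbors of that atom, since otherwise there is a true external body. Hence it equals the second sequence, which is indeed a witness. ∎

A *term* is a product of factors $v_i$ and $1-v_i$ in which each variable occurs at most once. The next bound is due to Goldmann (1997). We include its short proof.

**Lemma 5.** *Let $P$ be a real linear combination of $m$ terms such that $(-1)^{v_1+\dots+v_n}P(v)>0$ for all $v\in\{0,1\}^n$. Then $m\ge(3/2)^n$.*

*Proof.* The case $n=0$ is clear. For $n>0$, group the terms to write
$$P=(1-v_n)P_0+v_nP_1+P_*,$$
where $P_0$, $P_1$ and $P_*$ do not mention $v_n$. The polynomials $P_0+P_*$ and $-(P_1+P_*)$ satisfy the assumption for $n-1$ variables. So does their sum $P_0-P_1$. Each term of $P$ contributes to two of these three polynomials. By induction, $2m\ge3\,(3/2)^{n-1}$. ∎

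**Proof of Proposition 7.** (a) Every $\alpha_v$ falsifies some $\lambda(a,U)\in\Lambda$. By Lemmas 3 and 4, the atoms $r_{i,q}$ in $U$ are then exactly those of $W_v$. So each member of $\Lambda$ is falsified by at most one $\alpha_v$, and $|\Lambda|\ge 2^n$. No answer set of $L_n$ contains $r_{0,1}$, so this applies in particular to the sets $\Lambda$ in the definition of $\beta(L_n)$.

(b) Fix an IND proof. Going through its induction steps in order, list all pairs $(C,q)$ such that $C\in H_{r_{n,q}}$ for the hypothesis $H$ of the step. Let the list be $(C_1,q_1),\dots,(C_m,q_m)$. Each pair contributes a conclusion $\neg r_{n,q}\vee C$, so $m$ is at most the length of the proof.

We claim that every $\alpha_v$ falsifies some $C_j$, and that $q_j=1-p_n$ for the least such $j$.

The assignment $\alpha_v$ satisfies $E_n$ and falsifies the empty clause. Thus there is a first induction step that appends a clause false in $\alpha_v$. Let $H$ be its hypothesis. Outside side derivations, all clauses before this step are true in $\alpha_v$. Since $r_{n,0}$ and $r_{n,1}$ are true, so are all clauses $C_j$ listed for earlier steps.

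By the soundness of the side derivations of this step, $\alpha_v$ satisfies the antecedent of $I(H)$. It falsifies the consequent. By Lemmas 3 and 4, $H_{r_{n,q}}$ is false in $\alpha_v$ exactly when $r_{n,q}\in W_v$, that is, when $q=1-p_n$. This proves the claim.

Let $t_j(v)$ be 1 if $\alpha_v$ falsifies $C_j$, and 0 otherwise. Every atom has a constant value or the value $v_i$ or $1-v_i$, so $t_j$ is a term or is identically zero. Put
$$P(v)=\sum_{j=1}^m(-1)^{1-q_j}\,2^{-j}\,t_j(v).$$
The first nonzero summand exceeds all later ones together in absolute value. By the claim, its sign is $(-1)^{p_n}$. Lemma 5 gives $m\ge(3/2)^n$.

(c) For $1\le s\le t$, let $u^s_{i,q}$ be the formula in $v_1,\dots,v_n$ obtained from $\neg H^s_{r_{i,q}}$ by replacing each atom with its value in $\alpha_v$. Let $\Phi_s$ be the formula
$$\neg u^s_{0,0}\wedge u^s_{0,1}\wedge\bigwedge_{i=1}^n\ \bigwedge_{q\in\{0,1\}}\Big(u^s_{i,q}\leftrightarrow\big((\neg v_i\wedge u^s_{i-1,q})\vee(v_i\wedge u^s_{i-1,1-q})\big)\Big).$$
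By induction on $i$, $\Phi_s(v)$ holds exactly when $\{r_{i,q}\mid u^s_{i,q}(v)\}=W_v$.

Every $\alpha_v$ falsifies some $I(H^s)$. For that $s$, $\Phi_s(v)$ holds by Lemmas 3 and 4. Moreover, $r_{n,0}\in W_v$ exactly when $p_n=1$. Therefore the formula
$$\bigvee_{s=1}^t\big(\Phi_s\wedge u^s_{n,0}\big)$$
computes $v_1\oplus\dots\oplus v_n$. Its depth is $d+O(1)$, and its size is linear in the total size of the hypotheses.

Håstad (1986) proved that, for each fixed $e\ge2$, circuits of depth $e$ over $\neg$ and unbounded $\wedge,\vee$ that compute the parity of $n$ bits have size $2^{\Omega(n^{1/(e-1)})}$. The assertion follows. ∎

**Proof of Proposition 8.** (a) Let $a$ and $b$ be atoms in adjacent columns. By induction on $i$, we derive
$$\neg c^i_{a,b}\vee\neg c^i_{b,a}\qquad(1\le i\le w).\tag{4}$$
If both atoms in (4) are true, their six clauses (R3) force $a^{(i)}$ and $b^{(i)}$ to be equal. They then force both $c^{i-1}_{a,b}$ and $c^{i-1}_{b,a}$. For $i=1$ this is impossible, and for $i>1$ it contradicts the preceding instance of (4). By Lemma 2, each instance has a derivation of constant length and width. There are $O(n\log n)$ instances.

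Call the rules in the right column of (2) the *backward rules of switch $i$*. We derive $\neg j_R$ for all of them, for $i=n,n-1,\dots,1$.

Let $R$ be a backward rule of switch $i$. It has a head $a$ in column $i-1$, a body atom $b$ in column $i$, and a condition on $x_i$. Suppose $j_R$ is true. By (R2) and $ED(L_n)$, the atom $b$, the condition and $c^w_{b,a}$ are true. By (R1), $j_{R'}$ is true for some rule $R'$ with the head $b$. There are three cases.

1. $R'$ derives $b$ from $a$. Then $c^w_{a,b}$ is true, contrary to (4).
2. $R'$ derives $b$ from the other atom of column $i-1$. Then the opposite condition on $x_i$ is true, which is impossible.
3. $R'$ is a backward rule of switch $i+1$. Then $\neg j_{R'}$ has already been derived. This case does not occur for $i=n$.

The argument uses clauses over a bounded number of atoms. By Lemma 2, $\neg j_R$ has a derivation of constant length and width.

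Both rules with the head $r_{0,1}$ are backward rules of switch 1. Hence (R1) and the clause $r_{0,1}$ give the empty clause.

(b) Take a tree decomposition of the graph of the theory with bags of size at most $k+1$. Add to each bag $X$:

- the bits of its atoms;
- the atoms $c^i_{b,a}$ with $a,b\in X$;
- the atoms $f_B$ and $j_R$ for all bodies and rules whose atoms lie in $X$.

Each new atom is placed in exactly the bags that contain a certain clique. These bags form a nonempty subtree. The atoms of each clause of $F\cup Rank(\Pi)$ lie in one bag, because the atoms of all rules with a given head form a clique.

There are at most $8^{k+1}$ bodies over $k+1$ atoms. So, for fixed $k$, the enlarged bags have size $O(\log N)$.

An unsatisfiable set of clauses over $m$ atoms that has such a decomposition, with bags of size at most $\tau$, has a refutation of length $m\,2^{O(\tau)}$ (Dechter and Rish 1994). By Proposition 3, this applies to $F\cup Rank(\Pi)$. The resulting length is polynomial in $N$. ∎
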